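# Tight Space Bounds for High Frequency Moments with Bounded Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor depending only on $p$, the number of bits needed to $(1+\epsilon)$-approximate $F_p=\sum_i|x_i|^p$ with constant probability in one pass over a turnstile stream whose vector stays in $\{-M,\dots,M\}^n$. The result holds for every fixed $p>2$, every $M\ge1$, and all $n^{-1/2}\le\epsilon\le\epsilon_0(p)$. The lower bound of Li and Woodruff needs $M=\Omega(n^{\alpha/p})$ for some $\alpha>1$, and is tight only for small $\epsilon$. We need no relation between $M$ and $n$, and the answer changes form when $M$ is small. For $M^p\le\epsilon^2n$ it has three logarithmic factors:
$$\Theta\big(\epsilon^{-2}M^{p-2}\log^2(2M)\log(2\epsilon^2n/M^p)\big).$$
The lower bound applies to arbitrary streaming algorithms. The upper bound is a linear sketch. Its space counts all bits kept between updates, including random seeds, but we place no limit on its computation.

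## 1 Introduction

A turnstile stream applies integer updates $x_i\leftarrow x_i+\delta$ to a vector that starts at zero. We call the stream *legal* if the vector never leaves $\{-M,\dots,M\}^n$. Estimating $F_p$ from one pass over a stream has been a central problem since [AMS99]. For $p>2$, the exponent $1-2/p$ of $n$ was settled in [BYJKS04, CKS03, IW05].

Li and Woodruff [LW13] proved that $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ bits are necessary when $M=\Omega(n^{\alpha/p})$, $\alpha>1$, and $\epsilon=\Omega(n^{-1/p})$. The recent comparison in [WXZ26] lists this as the best lower bound, against the upper bound of Ganguly [Gan15]. The two differ by a factor of $\log n$ at constant $\epsilon$, and neither determines the complexity for small $M$.

We give the answer for all $M$. Put
$$N=\epsilon^2n,\qquad K=\min\{M,\ N^{1/p}\},\qquad H=\min\{M,\ n^{1/p},\ N^{1/(p-2)}\},$$
$$S_1=\frac{H^{p-2}}{\epsilon^2}\log\frac{2MN}{H^{p-1}},\qquad S_2=\frac{K^{p-2}}{\epsilon^2}\,\log(2K)\,\log(2M)\,\log\frac{2N}{K^p}.$$
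For fixed $p>2$, all $M\ge1$ and $n^{-1/2}\le\epsilon\le\epsilon_0(p)$, Theorems 2 and 3 show that the space complexity at constant success probability is
$$\Theta(S_1+S_2).\tag{1}$$
At $\epsilon=n^{-1/2}$ this is $\Theta(n\log 2M)$, the cost of storing $x$, so smaller errors cost no more. Table 1 lists the main special cases.

| Source | Bits | Range |
|---|---|---|
| [Gan15] | $O(n^{1-2/p}(\epsilon^{-2}+\epsilon^{-4/p}\log n)\log(nM))$ | polynomial-length streams |
| [KNW10] | $\Omega(\epsilon^{-2}\log(\epsilon^2n))$ | $\epsilon$ above order $n^{-1/2}$ |
| [LW13] | $\Omega(n^{1-2/p}\epsilon^{-2}\log M)$ | $M=\Omega(n^{\alpha/p})$, $\epsilon=\Omega(n^{-1/p})$ |
| **This paper** | $\Theta(\epsilon^{-2}M^{p-2}\log^2(2M)\log(2\epsilon^2n/M^p))$ | $M^p\le\epsilon^2n$ |
| **This paper** | $\Theta(n^{1-2/p}(\epsilon^{-2}+\epsilon^{-4/p}\log n)\log M)$ | range of [LW13] |
| **This paper** | $\Theta(S_1+S_2)$ | all $M\ge1$ |

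Table 1: One-pass bounds for fixed $p>2$ and constant success probability. Our rows assume $n^{-1/2}\le\epsilon\le\epsilon_0(p)$.

Two consequences of (1) have no counterpart at large $M$. First, for a small constant $\epsilon$ and $M=n^c$ with $0<c<1/p$, the complexity is $\Theta(M^{p-2}\log^3n)$. Second, for $M=\Theta(n^{1/p})$ and $\epsilon=\Theta(n^{-1/p})$ it is only $\Theta(n)$. Thus the bound of [LW13] does not extend unchanged to $\alpha=1$.

For linear sketches, a dimension bound of $\Omega(n^{1-2/p}\log n)$ is due to [ANPW13]. It was extended in [GW18] and transferred to integer sketches in [GLW+25]. Simulations of streaming algorithms by sketches [LNW14, JLY26] offer a route from such results to bit bounds, but they use streams with large entries. For streams confined to a small box the two models can differ [KP20]. We therefore work directly with the memory states. Bounded frequencies were also studied in [SWZ26], for $F_2$ in insertion-only streams.

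**Our Approach:** The hard stream consists of many steps, each adding a few hidden bits and a public random mask. Following Braverman, Garg and Woodruff [BGW20] and Braverman and Zamir [BZ25], we split the memory into contributions from different time scales. We then nest such streams, which plays the role of augmented indexing in [KNW10, LW13].

Call a coordinate *narrow* if the memory states noticeably constrain the sum of its masks. Section 3 shows that narrow coordinates cost information. The argument averages over independent blocks, as in Stam's inequality [Sta59]. Its main feature is that the costs for different window lengths add up within a single time scale. This is the source of the third logarithm.

Section 4 shows that a correct algorithm has many narrow coordinates. As in [ANPW13, LW13], we plant spikes at random positions. By Bessel's inequality, a unit shift of a typical coordinate barely changes the answer. We build a spike from unit shifts, in the spirit of [BYJKS04]. Unless the coordinate is narrow in many of $\Theta(\log K)$ segments of the stream, doing so changes probabilities by only a small power of $K$, and the spike goes unnoticed.

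The algorithm in Section 5 combines subsampling [IW05], CountSketch [CCFC02] and Taylor estimators [Gan15]. It removes bias by a multilevel telescoping sum [Gil08], an idea also applied to moments in [WXZ26].

## 2 Preliminaries

**Notations.** Constants $c,C$ and asymptotic notation may depend on $p$. Logarithms are to base 2, except that entropy $\mathrm{Ent}$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats. We write $e_i$ for a standard unit vector and $F_0$ for the support size.

**Streaming Model.** An algorithm uses $S$ bits if it keeps at most $S$ bits between updates. Computation within an update or the final query is unrestricted. It solves the $(\epsilon,p)$-NORM problem if, on each legal stream, its output is within $\epsilon F_p$ of $F_p$ with probability at least $2/3$.

In the lower bound, updates arrive in *batches*, with at most one update per coordinate in each batch. All coins are placed in a string $\omega$ that the algorithm may read for free, with separate coins for each batch.

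**Mutual Information.** If the $X_i$ are independent given $Z$, then $\sum_iI(X_i;Y|Z)\le I(X;Y|Z)$. We also use Pinsker's inequality $d_{TV}^2\le\mathrm{KL}/2$ and the bound $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(q))\ge(\sqrt a-\sqrt q)^2$. The rectangle property takes the following form.

**Proposition 1.** *Cut a stream into pieces, where piece $l$ is determined by a variable $R_l$ and a variable $\mathcal P$ that includes $\omega$. Suppose the $R_l$ are independent given $\mathcal P$, and let $\Pi_l$ be the state after piece $l$. Then the states form a Markov chain given $\mathcal P$. Given $\mathcal P$ and all the states, the $R_l$ remain independent, and the law of $R_l$ depends only on $(\mathcal P,\Pi_{l-1},\Pi_l)$.*

Indeed, prescribing the states imposes a separate condition on each $R_l$.

### 2.1 Martingales

Let $\Psi(x)=x^3$ for $0\le x\le1$ and $\Psi(x)=3x-2$ for $x\ge1$. This function is convex, increasing and 3-Lipschitz, and $\Psi(2x)\le8\Psi(x)$. The Burkholder–Davis–Gundy inequality for convex functions of moderate growth therefore gives the following.

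**Proposition 2** ([BDG72])**.** *For martingale differences $d_1,\dots,d_m$, we have $\mathbb E\Psi(|\sum_bd_b|)\le C\,\mathbb E\Psi((\sum_bd_b^2)^{1/2})$ with an absolute constant $C$.*

The next lemma is proved in Appendix A.

**Lemma 1.** *For a finitely supported nonnegative sequence $(z_b)_{b\in\mathbb Z}$,*
$$\sum_{m=1,2,4,\dots}m\sum_{a\in\mathbb Z}\Psi\Big(\frac{\sqrt{z_{a+1}+\dots+z_{a+m}}}{m}\Big)\le48\sum_bz_b.$$

### 2.2 Inner Products

We need a form of the one-way Gap-Hamming bound (cf. [JKS08]), proved in Appendix B.

**Lemma 2.** *Let $b,s$ be uniform in $\{\pm1\}^m$, with $s$ independent of $(b,O)$. If a function of $(O,s)$ is within $\sqrt m/10$ of $\langle s,b\rangle$ with probability at least $0.99$, then $\sum_i\mathbb E(\mathbb E[b_i|O])^2\ge0.09m$.*

## 3 Nested Masked Streams

In this section $M$ exceeds a large constant. Let $T$ be the largest power of two that is at most $M^{1/8}$. Put $\beta=M^{-1/8}$ and $R=\lceil M^{1/4}\rceil$. Let $\nu$ be the distribution on $\{-R,\dots,R\}$ with $\nu(y)\propto(1+\beta)^{-|y|}$. Then
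$$2T(R+1)\le\sqrt M,\qquad \nu(R)\le\exp(-M^{1/8}/2).$$

**Definition 1** (Epoch)**.** Fix $d\ge1$ and $q\in(0,1/2]$. A *$j$-epoch* has $d$ *items*. An item is a set of $\mu_j=(4T)^{j-1}$ coordinates that always receive equal updates. Step $s\in[2T]$ does the following.

1. Draw a *mask* $Y_s\sim\nu^d$ and *hidden bits* $g_s\sim\mathrm{Ber}(q)^d$, and add $Y_s+g_s$ to the items in one batch.
2. If $j>1$, run a $(j-1)$-epoch on fresh coordinates.

The epoch stops after a uniformly random number of steps in $[2T]$. All choices are independent. The masks and stopping times at all depths, together with $\omega$, are called *public*.

By induction, a $j$-epoch occupies at most $2\mu_jd$ coordinates, and exactly $d$ if $j=1$. It contains at most $\mu_{j+1}d$ pairs consisting of a coordinate and a hidden bit added to it.

We run an epoch after a fixed legal prefix that leaves its coordinates at zero. Imagine running all $2T$ steps. Let $\Pi_s$ be the state after step $s$, and let $\mathcal P$ be the public variables of these steps, including $\omega$. For powers of two $u$ and $2u\le\tau\le2T$, define
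$$I_{u,\tau}=I(g_{\tau-2u+1},\dots,g_{\tau-u};\Pi_\tau\mid\Pi_{\tau-2u},\mathcal P),\qquad \mathrm{IC}=\frac1{2T}\sum_{u,\tau}I_{u,\tau}.$$

**Lemma 3** (Direct sum)**.** *Suppose a $J$-epoch fits in $n$ coordinates, and $\mathrm{IC}\ge G$ for every $j\le J$, every placement of a $j$-epoch and every such prefix. Then $S\ge JG$.*

*Proof.* We show by induction that the final state of a $j$-epoch has entropy at least $jG$ given the public variables. Conditioning further on $\Pi_{\tau-u}$ and using the Markov property gives
$$\mathrm{Ent}(\Pi_\tau|\Pi_{\tau-2u},\mathcal P)\ge I_{u,\tau}+\mathrm{Ent}(\Pi_\tau|\Pi_{\tau-u},\mathcal P).$$
Telescoping,
$$\mathrm{Ent}(\Pi_\tau|\mathcal P)\ge\sum_uI_{u,\tau}+\mathrm{Ent}(\Pi_\tau|\Pi_{\tau-1},\mathcal P).$$
For $j>1$, condition the last term on all updates before the sub-epoch of step $\tau$. The induction hypothesis shows that it is at least $(j-1)G$. Average over $\tau$. □

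**Definition 2** (Window)**.** Fix $r\le\log^2M$, a power of two $\Lambda\ge2$ with $r\Lambda\le T$, and $a\in\{0,\dots,T-1\}$. The *window* consists of the $r\Lambda$ steps after step $a$, cut into $r$ *segments* of $\Lambda$ steps. At its end, interrupt the epoch and add $r$ independent *pads* $B_1,\dots,B_r$ to the items, one per batch. Each pad is uniform on $\{0,\dots,L\}^d$, where $L=\lfloor M/(2r)\rfloor$. Put
$$V_l=B_l+\sum_{s\in\text{segment }l}Y_s,\qquad V=\sum_lV_l.$$
Let $U$ consist of $\omega$, all variables of the first $a$ steps, the public variables of the sub-epochs in the window, and the $2r$ states following the segments and the pads. The *view* is $W=(U,V_1,\dots,V_r)$.

This stream is legal, since the items stay within $\sqrt M+M/2$ of zero. Let $\mathcal G_i$ be the view with $V_{1,i},\dots,V_{r,i}$ removed. By Proposition 1, these $r$ integers are independent given $\mathcal G_i$. Write $\pi_{l,i}$ for their conditional mass functions.

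Let $\mathcal I=[\sqrt M,L-\sqrt M]\cap\mathbb Z$. Whatever the masks are, $V_{l,i}$ takes each value in $\mathcal I$ with probability exactly $1/(L+1)$. Fix an integer $1\le D\le2^{-9}L$ and put $\theta=2^{-11}/D$. Call $v$ *central* if $v,v+D\in\mathcal I$. Then
$$\Pr\{V_{l,i}\text{ is not central}\}\le2^{-8}.\tag{2}$$

**Definition 3** (Narrow item)**.** Item $i$ is *narrow* in segment $l$ if $\sum_{v\in\mathcal I}|\pi_{l,i}(v)-\pi_{l,i}(v-1)|>4\theta$. Let $\mathcal N(\Lambda)$ be the expected number of narrow items, averaged over $a$ and $l$.

Narrowness is determined by $\mathcal G_i$. If $i$ is not narrow in segment $l$, then
$$\sum_{v\text{ central}}\ \sum_{y=1}^D|\pi_{l,i}(v+y)-\pi_{l,i}(v+y-1)|\le4D\theta=2^{-9}.\tag{3}$$

To relate narrowness to information, cut each segment into $m=\Lambda/(2u)$ *blocks* of $2u$ steps. Define
$$X_{u,\tau,i}=\mathbb E\Big[\frac1{qu}\sum_{s=\tau-2u+1}^{\tau-u}g_{s,i}\ \Big|\ \Pi_{\tau-2u},\Pi_\tau,\mathcal P\Big],\qquad \xi_{u,m,a',i}=\frac1m\sum_{b=1}^m(X_{u,a'+2ub,i}-1).$$
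By Proposition 1, the summands of $\xi$ are martingale differences.

**Lemma 4.** *For a segment that begins after step $a'$, the expected number of narrow items is at most $\sum_i\mathbb E\Psi(|\xi_{u,m,a',i}|/\theta)+\mathcal E$, where*
$$\mathcal E=CrSD^2M^{-1/4}+d/M.$$

*Proof.* Fix the segment $l$ and an item $i$, and write $\xi=\xi_{u,m,a',i}$. Let "avg" denote the average over the steps $s$ in the first halves of the blocks of this segment.

The view is a function of $\mathcal P$, the first $a$ steps, the pads, and the states at all block boundaries in the window. Given these, $\mathrm{avg}\,g_{s,i}/q$ has mean $1+\xi$ by Proposition 1. Hence
$$\mathbb E[\mathrm{avg}\,g_{s,i}/q\mid W]=1+\bar\xi,\qquad \bar\xi=\mathbb E[\xi|W].$$
We argue conditionally on $\omega$. Let $P$ be the law of $W$, and let $P_1$ be the average over $s$ of its law given $g_{s,i}=1$. Then $P_1(w)=P(w)(1+\bar\xi(w))$.

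Write $w^-$ for $w$ with $V_{l,i}$ decreased by one. Replacing $(Y_{s,i},g_{s,i})=(y,1)$ by $(y+1,0)$ preserves the stream and increases $V_{l,i}$ by one. So $P_1(w^-)$ is the average probability of $w$ when $g_{s,i}=0$ and $Y_{s,i}$ has mass function $\nu(y-1)$.

Put $\chi(y)=\nu(y-1)/\nu(y)-1$ for $-R<y\le R$, and $\chi(-R)=0$. Then $|\chi|\le\beta$ and $\mathbb E_\nu\chi=0$. Moreover, $\nu(\cdot-1)$ differs from $(1+\chi)\nu$ by $2\nu(R)$ in $\ell_1$ norm. Define
$$\eta_i=\mathrm{avg}\,\frac{1-g_{s,i}}{1-q}\,\chi(Y_{s,i}),\qquad\bar\eta_i=\mathbb E[\eta_i|W].$$
We obtain
$$P_1(w^-)=P(w)\Big(1-\frac q{1-q}\bar\xi(w)+\bar\eta_i(w)\Big)+e(w),\qquad\sum_w|e(w)|\le2\nu(R).$$
Comparing the two formulas for $P_1(w^-)$ and using $q\le1/2$ gives
$$|P(w)-P(w^-)|\le P(w)|\bar\xi(w)|+P(w^-)|\bar\xi(w^-)|+P(w)|\bar\eta_i(w)|+|e(w)|.$$
Sum over the views with a given value of $\mathcal G_i$ and with $V_{l,i}\in\mathcal I$. The quantity in Definition 3 is then at most
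$$2\,\mathbb E[|\xi|\mid\mathcal G_i]+\mathbb E[|\bar\eta_i|1_{V_{l,i}\in\mathcal I}\mid\mathcal G_i]+e',\qquad \mathbb Ee'\le2\nu(R).$$
If $i$ is narrow, one of the two conditional expectations, or $e'$, exceeds $\theta$. By Jensen's inequality, the first does so with probability at most $\mathbb E\Psi(|\xi|/\theta)$. The term $e'$ does so with probability at most $2\nu(R)/\theta\le1/M$.

For the second, let $W_0$ be the view without its $2r$ states. The $\eta_i$ are independent given $W_0$, so $\sum_iI(\eta_i;W|W_0)\le2rS$. A value $V_{l,i}\in\mathcal I$ reveals nothing about the masks, so $\mathbb E[\eta_i|W_0]=0$ on that event. Since $|\eta_i|\le2\beta$, Pinsker's inequality gives
$$\sum_i\mathbb E[\bar\eta_i^2\,1_{V_{l,i}\in\mathcal I}]\le16\beta^2rS.$$
Jensen's and Markov's inequalities bound the sum of the corresponding probabilities by $16\beta^2rS/\theta^2$. □

**Theorem 1.** *Fix $r$ and $D$. Let $\mathcal L$ be a set of segment lengths, each satisfying $\mathcal N(\Lambda)\ge2\mathcal E$. Then*
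$$\mathrm{IC}\ge\frac{cq}{D^2}\sum_{\Lambda\in\mathcal L}\Lambda\,\mathcal N(\Lambda)\log\min\{\Lambda,D\}.$$

*Proof.* Fix $u$, and put $\phi_{\tau,i}=\min\{(X_{u,\tau,i}-1)^2,|X_{u,\tau,i}-1|\}$. The hidden bits in $I_{u,\tau}$ are independent given $(\Pi_{\tau-2u},\mathcal P)$. By convexity of $\mathrm{KL}$,
$$I_{u,\tau}\ge qu\sum_i\mathbb E\big(\sqrt{X_{u,\tau,i}}-1\big)^2\ge\frac{qu}6\sum_i\mathbb E\phi_{\tau,i}.\tag{4}$$

For a segment of $m$ blocks, let $\Phi$ be the sum of $\phi_{\tau,i}$ over the block endpoints. The square root of $\sum_b(X_{u,a'+2ub,i}-1)^2$ is at most $\sqrt\Phi+\Phi$. Proposition 2 therefore gives
$$\mathbb E\Psi(|\xi_{u,m,a',i}|/\theta)\le C\,\mathbb E\Big[\Psi\Big(\frac{\sqrt\Phi}{m\theta}\Big)+\frac{3\Phi}{m\theta}\Big].$$
Multiply by $m$, and sum over all $a'\in[0,2T-2um]$ and all powers of two $m\le1/\theta$. For the first term, apply Lemma 1 to $\phi_{\tau,i}/\theta^2$ on each residue class modulo $2u$. For the second, each $\tau$ occurs in at most $m$ segments, and $\sum m\le2/\theta$. With (4), this gives
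$$\sum_{m\le1/\theta}m\sum_{a',i}\mathbb E\Psi(|\xi_{u,m,a',i}|/\theta)\le\frac C{qu\theta^2}\sum_\tau I_{u,\tau}.$$

For $\Lambda=2um\in\mathcal L$, Lemma 4 shows that the inner sum on the left is at least $T\mathcal N(\Lambda)/2$. Hence
$$\frac1{2T}\sum_\tau I_{u,\tau}\ge cq\theta^2\sum_{\Lambda\in\mathcal L:\ 2u\le\Lambda\le2u/\theta}\Lambda\,\mathcal N(\Lambda).$$
Now sum over $u$. Each $\Lambda$ is counted at least $\log\min\{\Lambda,D\}$ times. □

## 4 Frequency Moments

**Theorem 2.** *For every constant $p>2$ there is $\epsilon_0>0$ such that, for all integers $n,M\ge1$ and all $\epsilon\in[n^{-1/2},\epsilon_0]$, every one-pass algorithm for the $(\epsilon,p)$-NORM problem on legal streams uses $\Omega(S_1+S_2)$ bits.*

By taking a median of constantly many copies, we may assume that the failure probability is at most $10^{-3}$. Let $c_0=2^{-14}$.

**Queries.** Consider a window and put $t=qr\Lambda$. Let $G_i$ be the sum of the hidden bits of item $i$ in the window, minus $\lfloor t\rfloor$. A *query with offset $Z\in\mathbb Z^d$* is one more batch after the pads. It leaves $G-Z$ on the items, leaves only the hidden bits on the sub-epochs in the window, and sets all other coordinates to zero.

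This batch depends only on $U$ and $V+Z$. So the output is a function of $(U,V+Z)$, which we extend arbitrarily to all arguments. Our offsets are independent of $\omega$ and of the earlier stream. They have entries of magnitude at most $2c_0M$, so the queries are legal.

We use two settings, each with an integer $\sigma\ge1$:

1. $j=1$ and $t=\sigma^2$;
2. $\sigma=1$ and $2Tq\le1$.

Put $\varrho=t/\sigma^2\le1$. In both settings, the usual binomial moment bounds give
$$0\le\mathbb EG_i<1,\qquad \mathbb E|G_i/\sigma|^y=O(\varrho)\quad(1\le y\le2p).\tag{5}$$

**Lemma 5.** *In either setting, let $k$ be an integer exceeding a large constant, with $\sigma k\le c_0M$. Take $r=\lfloor\frac{p-2}{16}\log k\rfloor$ and $D=\lceil4\sigma k/r\rceil$. If $\lambda=\epsilon^2\varrho d/k^p$ lies in $[1,2^{r/2+1}]$, then $\mathcal N(\Lambda)\ge cd/\lambda$.*

*Proof.* Our choice of $c_0$ ensures $D\le2^{-9}L$. Fix the start $a$ of the window, and put $\rho_0=\varrho k^{-p}$. For $\rho\in[\rho_0,2\rho_0]$, let the $Z_i$ be independent, equal to $\sigma$ with probability $\varrho/4$, to $\sigma k$ with probability $\rho$, and to zero otherwise.

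**A test for the spike rate.** Condition on the public variables of the sub-epochs. The final $F_p$ is then a sum of independent contributions from items.

Sub-epochs occur only in setting 2. Each of their items holds a binomial variable of mean at most one, whose moments are bounded by a constant times its mean. By the count following Definition 1, they contribute mean $O(\mu_jtd)$ and variance $O(\mu_j^2td)$.

Together with (5), this shows that $F_p/(\mu_j\sigma^p)$ has mean $O(\varrho d)$ and variance $O(\varrho dk^p)=O((\epsilon\varrho d)^2)$. Its mean is affine in $\rho$, with slope
$$d\,\sigma^{-p}\big(\mathbb E|G_i-\sigma k|^p-\mathbb E|G_i|^p\big)\ge dk^p/2.$$
Take $\rho_1=(1+C_1\epsilon)\rho_0$, with $C_1$ a large constant and $\epsilon_0\le1/C_1$. The means at $\rho_0$ and $\rho_1$ differ by at least $C_1\epsilon\varrho d/2$. Comparing the output with the appropriate threshold and using Chebyshev's inequality gives a Boolean function $f(U,V+Z)$ with $\mathbb E_{\rho_1}f-\mathbb E_{\rho_0}f\ge1/2$.

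Choose $\rho\in[\rho_0,\rho_1]$ at which $\frac{d}{d\rho}\mathbb E_\rho f\ge1/(2C_1\epsilon\rho_0)$. Define
$$f_i(U,v)=\mathbb E_Z[f(U,v+Z)\mid Z_i=0],\qquad\Delta_{i,y}(U,v)=f_i(U,v+y\sigma e_i)-f_i(U,v).$$
Differentiating the product measure gives
$$\sum_i\mathbb E\Delta_{i,k}(U,V)\ge\frac1{2C_1\epsilon\rho_0}.\tag{6}$$
For fixed $(U,v)$, Bessel's inequality gives $\sum_i\mathrm{Var}(\mathbb E[f|Z_i])\le1/4$. Since $\Pr\{Z_i=0\}\ge1/2$, we have pointwise
$$\sum_i\Delta_{i,1}^2\le2/\varrho,\qquad\sum_i\Delta_{i,k}^2\le1/\rho_0.\tag{7}$$

**Building a spike from small shifts.** Call segment $l$ *flat* for $i$ if $\pi_{l,i}(V_{l,i}+y)\ge\pi_{l,i}(V_{l,i})/2$ for all $0\le y\le D$. Call $i$ *good* if at least $r/4$ segments are flat for it.

Fix $\mathcal G_i$ and an integer $0\le y\le\sigma k$. For each $A\subseteq[r]$ with $|A|\ge r/4$, fix a vector supported on $A$, with entries in $\{0,\dots,D\}$ summing to $y$. When $A$ is the set of flat segments, adding this vector to $(V_{l,i})_l$ lowers its conditional probability by a factor of at most $2^r$. Summing over $A$ gives, for every $\varphi\ge0$,
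$$\mathbb E[1_{i\text{ good}}\,\varphi(U,V+ye_i)]\le4^r\,\mathbb E\varphi(U,V).$$
Write $\Delta_{i,k}$ as a sum of $k$ translates of $\Delta_{i,1}$. By (7),
$$\sum_i\mathbb E[1_{i\text{ good}}|\Delta_{i,k}|]\le k4^r\sqrt{2d/\varrho}=\frac{4^r\sqrt{2\lambda}\,k^{1-p/2}}{\epsilon\rho_0}.$$
The numerator is at most $2\cdot2^{9r/4}k^{1-p/2}$, which tends to zero as $k$ grows. So the good items supply at most half of the right side of (6). Cauchy–Schwarz and (7) now imply
$$\sum_i\Pr\{i\text{ is not good}\}\ge\frac c{\epsilon^2\rho_0}=\frac{cd}\lambda.\tag{8}$$

**Counting narrow items.** If $i$ is not good, one of the following holds in at least $r/4$ segments:

- $i$ is narrow;
- $V_{l,i}$ is not central;
- $i$ is not narrow and $V_{l,i}$ is central, but the segment is not flat.

Events of the second type are independent over $l$, and have probability at most $2^{-8}$ by (2). Given $\mathcal G_i$, events of the third type are independent, and have probability at most $2^{-8}$ by (3). Each of these two alternatives therefore has probability at most $2^r(2^{-8})^{r/4}=2^{-r}$.

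Since $\lambda\le2^{r/2+1}$, their total contribution to (8) is negligible. Apply Markov's inequality to the first alternative and average over $a$. □

**Lemma 6.** *If $K$ exceeds a large constant $K_0$, then $S=\Omega(S_2)$.*

*Proof.* We may assume $S\le S_2$. Put $k=\lfloor c_0K\rfloor$ and $\Xi=N/K^p\ge1$. Take $r,D$ as in Lemma 5, and let $\Lambda_0$ be the largest power of two that is at most $T/r$.

In both cases below, $\min\{\Lambda,D\}=M^{\Omega(1)}$ and $\lambda\le2M^{1/20}$. Also,
$$\frac{\mathcal E}{d/\lambda}=O\Big(tM^{-1/4}\log^2M\,\log(2\Xi)+\frac\lambda M\Big).\tag{9}$$
Once (9) is small, each admissible $\Lambda$ contributes to Theorem 1 at least
$$c\,\frac{t/r}{(\sigma k/r)^2}\cdot\frac{k^p}{\epsilon^2\varrho}\,\log M=\Omega\big(\epsilon^{-2}K^{p-2}\log K\log M\big).\tag{10}$$

**Case 1: $\Xi<64$.** Use a 1-epoch with
$$d=\lceil k^p/\epsilon^2\rceil\le n,\qquad\sigma=\lfloor\min\{M^{1/20},c_0M/k\}\rfloor,\qquad q=\sigma^2/(r\Lambda_0),$$
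and $\mathcal L=\{\Lambda_0\}$. This is setting 1, with $q\le1/2$ and $\lambda\in[1,2]$. Since $t\le M^{1/10}$, the ratio (9) is small for large $M$. Lemma 3 and (10) prove the claim.

**Case 2: $\Xi\ge64$.** Now $K=M$. Put $\sigma=1$ and
$$P=\min\{\Xi^{1/3},2^{r/2},M^{1/20}\},\qquad q=\frac{\Xi^{-1/3}}{r\Lambda_0},\qquad d=\Big\lceil\frac{P\,\Xi^{1/3}k^p}{\epsilon^2}\Big\rceil.$$
Let $\mathcal L$ be the set of powers of two in $[\Lambda_0/P,\Lambda_0]$. We have $2Tq\le4\Xi^{-1/3}\le1$, so this is setting 2. For $\Lambda\in\mathcal L$ we have $\lambda\in[1,2P]$ and $t\le\Xi^{-1/3}$. Thus (9) is small for large $M$, uniformly in $\Xi$.

Let $J$ be maximal with $2\mu_Jd\le n$. Since $d\le2n\Xi^{-1/3}$,
$$J=\Omega(\max\{1,\log\Xi/\log M\}),\qquad|\mathcal L|=\Omega(\min\{\log\Xi,\log M\}).$$
Hence $J|\mathcal L|=\Omega(\log\Xi)$. Lemma 5 holds at every depth and after every prefix, so Lemma 3 and (10) give $S=\Omega(S_2)$. □

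**Lemma 7.** *If $M\ge C_2N^{1/p}$ for a large constant $C_2$, then $S=\Omega(S_1)$.*

*Proof.* We may assume $S\le S_1$. For a large constant $C_3$, put
$$h=\lceil\max\{c_0H/2,\ 2C_3N^{1/p}\}\rceil,\qquad w=\big\lceil C_3\max\{1,\sqrt{N/h^{p-2}}\}\big\rceil.$$
For large $C_2$ and small $\epsilon_0$, we have $C_3\le w\le h\le\min\{c_0M,n^{1/p}\}$. Also $h=\Theta(H)$ and $w^2=\Theta(N/H^{p-2})$, so
$$S_1=\Theta(nw^{-2}\log(Mw/h)).$$
Use setting 1 with $d=n$, $r=1$, $\Lambda=T$, and
$$\sigma=\lfloor\min\{M^{1/20},c_0M/h\}\rfloor,\qquad q=\sigma^2/T,\qquad D=2\sigma w.$$

Fix a set $A$ of $m=\lfloor n/h^p\rfloor$ items. Query with $Z=\sigma(wb+hs)$, where $b,s$ are independent uniform sign vectors on $A$ and zero elsewhere. Put $\zeta_i=s_ib_i$. Item $i\in A$ contributes $|h+w\zeta_i-s_iG_i/\sigma|^p$ to $F_p/\sigma^p$.

The variable $s_iG_i$ is symmetric and independent of $\zeta_i$. Symmetry implies that $\psi(y)=\mathbb E|y-s_iG_i/\sigma|^p$ satisfies $\psi'(y)\ge py^{p-1}$ for $y\ge0$. Given $\zeta$, the mean of $F_p/\sigma^p$ is therefore a known constant plus $\gamma\langle s,b\rangle$, where
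$$\gamma=\tfrac12(\psi(h+w)-\psi(h-w))\ge wh^{p-1}.$$
By (5), this mean is $O(n)$ and the conditional variance is $O(mh^{2p-2})$. On the other hand,
$$\gamma\sqrt m\ge C_3\max\{h^{p-1}\sqrt m,\ \epsilon n/\sqrt2\}.$$
So for large $C_3$, the output determines $\langle s,b\rangle$ within $\sqrt m/10$ with probability at least $0.99$.

Apply Lemma 2 with $O=(U,V+\sigma wb)$. By (2) and (3),
$$\mathbb E(\mathbb E[b_i|O])^2\le\mathbb E\big|\mathbb E[b_i|O,b_{-i}]\big|=d_{TV}\big((U,V),(U,V+De_i)\big)\le\Pr\{i\text{ narrow}\}+2^{-8}+2^{-9}.$$
Averaging over $A$ and the start of the window gives $\mathcal N(T)\ge0.08n$.

Finally, $\mathcal E/n=O(\sigma^2M^{-1/4}\log M+1/M)$ is small. Theorem 1 and Lemma 3 give $S\ge cnw^{-2}\log\min\{T,D\}$. Since $D\ge\min\{M^{1/20},c_0Mw/h\}$ and $w\le h$, this is $\Omega(S_1)$. □

*Proof of Theorem 2.* Suppose first that $K\ge K_0$, so that Lemma 6 gives $\Omega(S_2)$. If $M\ge C_2N^{1/p}$, Lemma 7 gives $\Omega(S_1)$. Otherwise $K$ and $H$ are $\Theta(M)$, and
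$$\log(2MN/H^{p-1})\le\log(2N/K^p)+2\log M,$$
so $S_1=O(S_2)$.

Next suppose that $K<K_0$ and $M\ge C_2K_0$. Then $N=O(1)$ and $S_2=O(S_1)$, and Lemma 7 applies.

In the remaining case $M=O(1)$, and $S_1+S_2=O(\epsilon^{-2}\log2N)$. This is the bound of [KNW10]. Appendix C verifies it for legal streams with $M=1$. □

## 5 Upper Bound by Linear Sketches

**Theorem 3.** *For the parameters of Theorem 2, the $(\epsilon,p)$-NORM problem can be solved with $O(S_1+S_2)$ bits, including random seeds, by a linear sketch over a finite abelian group. Computation is unrestricted, and only the final vector needs to lie in $\{-M,\dots,M\}^n$.*

**Storing counters.** Suppose a vector of integer counters ends in a known finite set $\mathcal Z$ with entries bounded by $A\ge1$. Take a prime just above $\max\{|\mathcal Z|^2,2A\}$. By a union bound, some linear form modulo this prime is injective on $\mathcal Z$. We fix one and maintain only its value, which takes $O(\log(2A|\mathcal Z|))$ bits. In particular,
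$$m\text{ counters of final }\ell_1\text{ norm at most }A\text{ take }O(m\log(2+A/m))\text{ bits.}\tag{11}$$

**Tables.** A *table* of width $m$ is one row of CountSketch [CCFC02], with a pairwise independent hash and 4-wise independent signs. Widths are rounded up to powers of two. A table estimates each $x_i$ without bias. The errors have variances at most $\|x\|_2^2/m$ and covariances $x_ix_{i'}/m$. Their covariance matrix $\Sigma$ thus has operator norm at most $2\|x\|_2^2/m$.

Let $\kappa=\lceil p\rceil-1$. Given polynomials $Q_i$ of degree at most $\kappa$, we estimate $\sum_iQ_i(x_i)$ from $\kappa$ independent tables. Replace $x_i^k$ by the average of all products of $k$ estimates from distinct tables. If the errors in the tables are $E_{1,i},\dots,E_{\kappa,i}$, the resulting estimate of $Q_i(x_i)$ is
$$\sum_{B\subseteq[\kappa]}\frac{(\kappa-|B|)!}{\kappa!}\,Q_i^{(|B|)}(x_i)\prod_{l\in B}E_{l,i}.$$
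Indeed, both expressions are symmetric and multi-affine in the errors, and they agree when the errors are equal.

Terms with different $B$ are orthogonal. The $k$-th entrywise power of $\Sigma$ is a principal submatrix of $\Sigma^{\otimes k}$, so it has norm at most $\|\Sigma\|^k$. The estimate of the sum is therefore unbiased, with variance at most
$$\sum_{k=1}^\kappa\big(2\|x\|_2^2/m\big)^k\sum_iQ_i^{(k)}(x_i)^2.\tag{12}$$

**Lemma 8.** *Let $x\in\mathbb Z^{n'}$ have at most $s$ nonzero entries, where $\epsilon^{-2}\le s\le n'$. Put $m_0=s^{1-2/p}\epsilon^{-4/p}$ and $\ell=\lceil\log(\epsilon^2n')\rceil+\lceil4p\rceil$. There is a base sketch with $O(\ell(m_0+\ell))$ counters, of total absolute value $O(\ell^2\|x\|_1)$, and with $O(\ell^2\log n')$ seed bits, such that the following holds with probability $0.99$. The sketch gives $\hat F_2\in[F_2,2F_2]$. Together with $\kappa$ further tables of width $m\ge m_0$, which may be selected using $\hat F_2$, it estimates $F_p$ with error*
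$$O\big(\epsilon F_p+\sqrt{F_2F_{2p-2}/m}\big).$$

*Proof.* Obtain $\hat F_2$ from constantly many independent counters [AMS99], and condition on its correctness. Let $A_0=[n']$. Form $A_{j+1}$ by keeping each element of $A_j$ with probability $1/2$, using fresh pairwise independent bits. Store $x$ on $A_\ell$ exactly. With probability $0.999$ this takes $O(\epsilon^{-2})=O(m_0)$ counters.

Put $\gamma=(p-2)/(2p+2)$. For each $j<\ell$, keep $\ell+\kappa$ independent tables of $x|_{A_j}$ of width $\lceil m_02^{-\gamma j}\rceil$. At $j=0$, the last $\kappa$ of these are replaced by the tables of width $m$.

For a large constant $C_4$, the events
$$\mathcal F_j=\{\|x|_{A_j}\|_2^2\le C_42^{-(1-\gamma)j}F_2\}$$
all hold with probability $0.999$, by Markov's inequality. Define $\theta_j^2=16C_42^{-(1-2\gamma)j}\hat F_2/m_0$. Since $F_2\le s^{1-2/p}F_p^{2/p}$,
$$\theta_j^p\le C\epsilon^2F_p\,2^{-(1+\gamma)j}.\tag{13}$$

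**Rough estimates.** For $i\in A_j$, take the median of the first $\ell$ estimates of $x_i$. Let $a_i^j$ be this median if its magnitude exceeds $2\theta_j$, and zero otherwise. Put
$$b_i^j=|x_i-a_i^j|+\theta_j1_{a_i^j\ne0}.$$
Let $e$ be the error of the median. If $|e|\le\theta_j$, then $b_i^j\le3\min\{|x_i|,\theta_j\}$. Otherwise $b_i^j\le3|e|$. Given $A_j$ satisfying $\mathcal F_j$, Chebyshev's inequality and independence give $\Pr\{|e|>z\theta_j\}\le(2z)^{-\ell}$ for $z\ge1$. So the conditional mean of $(b_i^j)^{2p}$ is $O(\theta_j^p|x_i|^p+\theta_j^{2p}2^{-\ell})$. Using (13) and $2^\ell\ge\epsilon^2n'$,
$$4^j\,\mathbb E\Big[1_{\mathcal F_j}\sum_{i\in A_j}(b_i^j)^{2p}\Big]\le C\epsilon^2F_p^2\,2^{-\gamma j}.\tag{14}$$

**Telescoping.** Let $T_a$ be the degree-$\kappa$ Taylor polynomial of $|y|^p$ at $a$, so that $T_0=0$. The $\kappa$-th derivative of $|y|^p$ is Hölder continuous with exponent $p-\kappa$. Hence
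$$\Big|\frac{d^k}{dy^k}\big(|y|^p-T_a(y)\big)\Big|\le C|y-a|^{p-k}\qquad(0\le k\le\kappa).\tag{15}$$
Set $a_i^{-1}=0$, $a_i^\ell=x_i$ and $Q_{i,j}=T_{a_i^j}-T_{a_i^{j-1}}$. We estimate
$$\tilde F=\sum_{j=0}^\ell2^j\sum_{i\in A_j}Q_{i,j}(x_i),$$
using the last $\kappa$ tables at each level $j<\ell$ and the exact values at level $\ell$. Rearranging,
$$\tilde F-F_p=\sum_{j<\ell}2^j\sum_{i\in A_j}(2\cdot1_{i\in A_{j+1}}-1)\big(|x_i|^p-T_{a_i^j}(x_i)\big).$$
The signs are pairwise independent given $A_j$ and $a^j$. By (14) and (15), the $j$-th term, restricted to $\mathcal F_j$, has $L^2$ norm $O(\epsilon F_p2^{-\gamma j/2})$.

**Evaluation error.** Let $1\le j<\ell$. The polynomial $Q_{i,j}$ vanishes unless $a_i^j$ or $a_i^{j-1}$ is nonzero, in which case $\theta_j\le b_i^j+b_i^{j-1}$. So (15) gives
$$\theta_j^k|Q_{i,j}^{(k)}(x_i)|\le C(b_i^j+b_i^{j-1})^p.$$
By (12) and (14), the evaluation error at level $j$, restricted to $\mathcal F_j\cap\mathcal F_{j-1}$, also has $L^2$ norm $O(\epsilon F_p2^{-\gamma j/2})$.

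At level zero, put $\vartheta^2=2F_2/m\le\theta_0^2$. For $1\le k\le\kappa$, (15) gives
$$\vartheta^k|Q_{i,0}^{(k)}(x_i)|\le C\big(\vartheta|x_i|^{p-1}+(b_i^0)^p\big).$$
So the mean squared error at this level is $O(F_2F_{2p-2}/m+\epsilon^2F_p^2)$. Sum the $L^2$ norms and apply Markov's inequality. □

*Proof of Theorem 3.* It suffices to achieve error $O(\epsilon F_p)$. Rescaling $\epsilon$ by a constant changes $S_1+S_2$ by a constant factor. If the rescaled $\epsilon$ is below $n^{-1/2}$, we store $x$.

**Case 1: $M^p\ge N$.** Apply Lemma 8 with $s=n'=n$. Then $m_0=K^{p-2}/\epsilon^2$ and $\ell=O(\log2K)$. By (11), the base sketch and a *default* set of $\kappa$ tables of width $m_0$ take $O(S_2)$ bits.

For each $h=H2^{-i}\ge K$, keep $\kappa$ more tables of width $h^{p-2}/\epsilon^2$, stored on the assumption that $\|x\|_1\le nM/h$. If $H=N^{1/(p-2)}$, then for $h=H$ this width is $n$, and we store $x$ itself instead, on the same assumption. By (11), the total cost is
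$$\sum_hO\big(\epsilon^{-2}h^{p-2}\log(2+MN/h^{p-1})\big)=O(S_1).$$
The seeds take $O(\log^2(2N)\log n)=O(S_2)$ bits.

Use the largest $h$ with $\hat F_2\le n(M/h)^2$. Its storage assumption holds by Cauchy–Schwarz. If there is no such $h$, use the default tables and put $h=K$. If we selected the stored vector itself, the answer is exact. Otherwise it suffices to show that $F_2F_{2p-2}=O(h^{p-2}F_p^2)$. Note that $F_{2p-2}\le M^{p-2}F_p$.

- If $h=H=M$, use $F_2\le F_p$, which holds for integer vectors.
- If $h=H=n^{1/p}$, use $F_{2p-2}\le F_p^{2-2/p}$ and $F_2\le n^{1-2/p}F_p^{2/p}$.
- If the first set of tables was not selected, then $F_2\ge n(M/2h)^2/2$. Hence $F_p\ge F_2(F_2/n)^{p/2-1}\ge cF_2(M/h)^{p-2}$.

**Case 2: $M^p<N$.** Now $K=M$. Put $s_0=M^p/\epsilon^2$. For each $0\le i\le\log(n/s_0)$, subsample the coordinates pairwise independently at rate $2^{-i}$. Independently, obtain $\hat F_2\in[F_2,2F_2]$. At the end, use the largest $i$ with $2^is_0\le\hat F_2$, or $i=0$ if there is none. Call this subsample $y$.

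Since $F_0\le\min\{F_2,n\}\le2^{i+1}s_0$, the vector $y$ has at most $s=Cs_0$ nonzero entries with probability $0.99$. If $i>0$, then $F_p\ge F_2\ge2^{i-1}s_0$, so $2^iF_p(y)$ estimates $F_p$ with variance at most $2^iM^pF_p\le2\epsilon^2F_p^2$. There are $O(\log(2N/M^p))$ subsamples. It therefore suffices to estimate $F_p(y)$ using $O(\epsilon^{-2}M^{p-2}\log^22M)$ bits per subsample.

Choose a power of two $n_0=\Theta(M^{3p}/\epsilon^2)$ with a large implied constant. Let $z^k$ be the vector of sums obtained by hashing $y$ into $n_k=4^kn_0$ cells. Use prefixes of a single $\lceil2p\rceil$-wise independent hash, so that the partitions are nested. For some $k^*=O(\log(1/\epsilon))$ we have $n_{k^*}\ge100s^2$. With probability $0.99$, the last partition has no collisions on the support of $y$, and then
$$F_p(y)=F_p(z^0)+\sum_{k<k^*}\big(F_p(z^{k+1})-F_p(z^k)\big).\tag{16}$$

Since $n_0\ge s$, the number of nonzero entries sharing a cell with a given entry has bounded moments up to order $2p-3$. By Hölder's inequality, $\mathbb EF_a(z^0)=O(F_a(y))$ for $a\in\{2,p,2p-2\}$. Apply Lemma 8 to $z^0$ with $m=m_0=\Theta(M^{p-2}/\epsilon^2)$ and $\ell=O(\log2M)$. Since $F_2(y)F_{2p-2}(y)\le M^{p-2}F_p(y)^2$, the error is $O(\epsilon F_p(y))$. By (11), the space is $O(m_0\log^22M)$.

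It remains to estimate the differences in (16). The $k$-th difference is a sum of contributions $\Delta_c$ over the cells $c$ of $z^k$. If a cell contains $v_c$ nonzero entries of $y$, then $|\Delta_c|\le(Mv_c)^p1_{v_c\ge2}$. Expanding in binomial coefficients of $v_c$ gives
$$\mathbb E\sum_c\Delta_c^2\le CM^{2p}F_0(y)^2/n_k.$$
Sample these cells pairwise independently at a rate $q_k=\Theta(2^{-k}M^{-p})$, and store the entries of $z^{k+1}$ in the sampled cells. The rescaled sum of the sampled $\Delta_c$ has mean squared error $O(2^{-k}\epsilon^2F_p(y)^2)$. The errors thus sum to $O(\epsilon F_p(y))$ in $L^2$.

With probability $0.99$, for every $k$ the sampled cells contain at most $s_k=\lceil C2^{-k/2}\epsilon^{-2}\rceil$ nonzero entries of $y$. The stored vector then has length $n_{k+1}$, at most $s_k$ nonzero entries, and $\ell_1$ norm at most $Ms_k$. There are $2^{O(s_k(k+\log2M))}$ such vectors. Summing over $k$, the corrections take $O(\epsilon^{-2}\log2M)$ bits.

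Only one subsample is used, so all of them can share seeds. The seeds and $\hat F_2$ take $O(\log n+\log^3(2M/\epsilon))=O(S_2)$ bits. With large enough constants in the applications of Markov's inequality, the total failure probability is below $1/3$. □

## References

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[ANPW13] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. In *ICALP*, 2013.

[BDG72] D. L. Burkholder, B. J. Davis, and R. F. Gundy. Integral inequalities for convex functions of operators on martingales. In *Proc. Sixth Berkeley Symposium*, vol. II, 1972.

[BGW20] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[BYJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.

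[BZ25] M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *STOC*, 2025.

[CCFC02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[CKS03] A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In *CCC*, 2003.

[Gan15] S. Ganguly. Taylor polynomial estimator for estimating frequency moments. In *ICALP*, 2015.

[Gil08] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[GLW+25] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.

[GW18] S. Ganguly and D. P. Woodruff. High probability frequency moment sketches. In *ICALP*, 2018.

[IW05] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

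[JKS08] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.

[JLY26] C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[KNW10] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[KP20] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[LNW14] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[LW13] Y. Li and D. P. Woodruff. A tight lower bound for high frequency moment estimation with small error. In *APPROX-RANDOM*, 2013.

[Sta59] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

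[SWZ26] W. Swartworth, D. P. Woodruff, and S. Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

[WXZ26] D. P. Woodruff, S. Xie, and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

## A Proof of Lemma 1

*Proof.* Write $z(I)=\sum_{b\in I}z_b$, and fix $x>0$. Call an aligned dyadic interval $I$ *heavy* if $z(I)\ge x^2|I|^2/2$. Every heavy interval lies in a maximal one, and the maximal ones are disjoint. The squared lengths of the dyadic subintervals of $I$ sum to at most $2|I|^2$. Hence
$$\sum_{I\text{ heavy}}|I|^2\le4z(\mathbb Z)/x^2.$$
For a power of two $m$, any interval of length $m$ and mass at least $x^2m^2$ meets a heavy interval of length $m$. Each heavy interval of length $m$ meets fewer than $2m$ intervals of that length. Therefore
$$\sum_mm\cdot\#\{a:z_{a+1}+\dots+z_{a+m}\ge x^2m^2\}\le8z(\mathbb Z)/x^2.$$
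Integrate against $\Psi'(x)\,dx$, using $\int_0^\infty\Psi'(x)x^{-2}dx=6$. □

## B Proof of Lemma 2

*Proof.* Let $f\in\{\pm1\}$ be the sign of the estimate. Khintchine's inequality gives $\mathbb E|\langle s,b\rangle|\ge\sqrt{m/2}$. If the estimate is accurate and $f$ has the wrong sign, then $|\langle s,b\rangle|\le\sqrt m/10$. By Cauchy–Schwarz, inaccurate estimates contribute at most $\sqrt m/10$ to $\mathbb E|\langle s,b\rangle|$. Thus
$$0.3\sqrt m\le\mathbb E[f\langle s,b\rangle]=\mathbb E[f\langle s,\mathbb E[b|O]\rangle]\le\big(\mathbb E\|\mathbb E[b|O]\|_2^2\big)^{1/2}.\qquad\square$$

## C Omitted details in the proof of Theorem 2

We prove $S=\Omega(\epsilon^{-2}\log2N)$ for $M=1$, following the augmented indexing argument of [KNW10]. Let $m=\lfloor c/\epsilon^2\rfloor\ge1$ for a small constant $c$. Let $C$ be a large integer, and let $J$ be maximal with $2C^{J-1}m\le n$. Then $J=\Omega(\log2N)$.

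Draw independent uniform $b^1,\dots,b^J\in\{\pm1\}^m$. Write each bit $(1+b_i^j)/2$ on its own $C^{j-1}$ coordinates, and let $\Pi$ be the resulting state.

Given $b^{>j}$ and a uniform sign vector $s$, erase the groups above $j$. Subtract $(1+s_i)/2$ from the copies of bit $i$ in group $j$. The stream is legal, and
$$F_p/C^{j-1}=(m-\langle s,b^j\rangle)/2+\Gamma,$$
where $\Gamma\le m$ has known mean and variance $O(m/C^2)$. The algorithm's error, in the same units, is at most $2\epsilon m\le2\sqrt{cm}$. So Lemma 2 applies with $O=(\omega,\Pi,b^{>j})$. By Pinsker's inequality,
$$I(b^j;\Pi\mid\omega,b^{>j})\ge\sum_iI(b_i^j;O)\ge0.045m.$$
Summing over $j$ by the chain rule gives $S\ge0.045mJ$. □
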